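# Truncation Lock-In: The Regret of RSQ2 Is Θ(K/log K)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of RSQ2, the Q-learning algorithm for the entropic risk measure for which Fei and Xu (2022) state a logarithmic bound in terms of cascaded gaps. That bound is false. On an MDP with two states, two actions and minimal cascaded gap at least $1/2$, the regret is linear with high probability for numbers of episodes $K$ up to doubly exponential in the horizon. The cause is a truncation inside the running average. We prove matching upper and lower bounds. With the other parameters fixed, the worst-case regret is $\Theta(K/\log K)$, and the factor $\log K$ in the gap-dependent bound must be replaced by $\Theta(K/\log^2K)$. The best non-increasing bonus schedule reduces this factor only to $\Theta(K^{1/3})$. The additional regret is exponential in the horizon for risk-averse agents and polynomial for risk-seeking agents. Moving the truncation outside the average restores logarithmic regret.

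## 1 Introduction

In risk-sensitive reinforcement learning (RL) with the entropic risk measure, an agent seeks a policy $\pi$ that maximizes
$$V^\pi=\frac1\beta\log \mathbb E_\pi e^{\beta R},$$
where $R$ is the total reward of an episode. The agent is risk-seeking if $\beta>0$ and risk-averse if $\beta<0$. Fei and Xu (2022) introduce *cascaded gaps* for this objective. For the Q-learning algorithm RSQ2 of Fei et al. (2021), run for $K$ episodes with $S$ states, $A$ actions and horizon $H$, they state that with probability $1-\delta$
$$\mathcal R(K)\lesssim\frac{\Lambda^2H^4SA}{\Delta_{\min}}\log\frac{HSAK}{\delta},\qquad \Lambda:=\frac{e^{|\beta|H}-1}{|\beta|},\tag{1}$$
where $\Delta_{\min}$ is the minimal cascaded gap. We ask two questions: 1) what is the best bound of this kind that RSQ2 satisfies, and 2) does it depend on $\beta$ only through $|\beta|$?

The answer to the first question is much larger than (1). After each update, RSQ2 truncates its estimate at the best possible value and feeds the result into the next update. This discards the optimism accumulated over a run of good samples. Consider an action that is perfect except for an accident of probability $p$. The first accident arrives after $t\approx1/p$ plays and receives weight about $H/t\approx Hp$. The action may then look worse than a safe but inferior alternative, in which case it is never tried again. We call this *lock-in*.

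**Contributions.** Let $c$ be the constant in the bonus of RSQ2, and let $\kappa:=c^2\log(2SAHK/\delta)$.

1. We give a counterexample to (1) for every $c>0$ and every tie-breaking rule. The same construction refutes the $\widetilde O(\sqrt K)$ bounds stated for RSQ2 and its predecessor RSQ.
2. For fixed $H,S,A,\beta$, we show that the worst-case expected regret has order $\sqrt{\kappa K}+K/\kappa$, and that the best gap-dependent bound has order $(\kappa+K/\kappa^2)/\Delta_{\min}$. On fixed MDPs with a small gap $\Delta$, the worst growth rate is $K^{1-\Theta(c^2\Delta\log(1/\Delta))}$.
3. We show that no non-increasing bonus schedule gives a logarithmic bound, and that the coefficient of $K/\kappa$ is exponential in $|\beta|H$ only for $\beta<0$.
4. We prove (1), with a factor of $H$ to spare, when the truncation is moved outside the average.

All our lower bounds concern these algorithms. They are not information-theoretic.

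**Notation.** We write $[x]_+=\max\{x,0\}$ and $\varphi(y)=y\log(1+1/y)$, which is increasing for $y>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. With a subscript $*$, the constants may depend on $(H,S,A,\beta)$ and nothing else.

## 2 Related Works

Entropic risk in MDPs goes back to Howard and Matheson (1972). Regret bounds are studied by Fei et al. (2020, 2021) and Liang and Luo (2022), and gap-dependent bounds by Fei and Xu (2022). Essakine and Vernade (2026) obtain tight bounds for best-policy identification with a model-based method.

RSQ and RSQ2 adapt the optimistic Q-learning of Jin et al. (2018), which truncates state values but not the running averages. Our counting argument builds on the weighted summation that Yang et al. (2021) and Zhang et al. (2026) use for that algorithm. Algorithm-specific lower bounds of other kinds appear in Simchowitz and Jamieson (2019) and Li et al. (2024).

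The closest earlier observation is due to Zhang et al. (2026). They point out that a similar truncation invalidates the analysis of the risk-neutral algorithm AMB (Xu et al., 2021), and they remove it. We are not aware of an earlier proof that such a truncation changes the order of the regret, or of a determination of the resulting rate. We also borrow two ideas from queueing theory: the reflected recursion of Lindley (1952) and the martingale method of Kingman (1964).

## 3 Preliminaries

### 3.1 Episodic MDPs

An MDP has transition kernels $\mathcal P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h=1,\dots,H$. Every episode starts at the same state $s_1$. In episode $k$ the agent follows a deterministic policy $\pi^k$ and visits $(s_h^k,a_h^k)_{h\le H}$.

### 3.2 Risk-Sensitive RL

The value functions satisfy $V_{H+1}^\pi=0$, $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$ and
$$e^{\beta Q_h^\pi(s,a)}=e^{\beta r_h(s,a)}\,\mathbb E_{s'\sim\mathcal P_h(\cdot|s,a)}e^{\beta V_{h+1}^\pi(s')}.\tag{2}$$
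Optimal values are marked by $*$. The regret is $\mathcal R(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_1)$, and it never exceeds $HK$.

For a trajectory prefix $\tau$ of length $h-1$ with total reward $R(\tau)$, the cascaded gap of Fei and Xu (2022) is
$$\Delta_h(s,a;\tau)=\psi_\beta\, e^{\beta R(\tau)}\big[e^{\beta V_h^*(s)}-e^{\beta Q_h^*(s,a)}\big].$$
Here $\psi_\beta=1/\beta$ for $\beta>0$ and $\psi_\beta=e^{-\beta H}/\beta$ for $\beta<0$. We consider MDPs with at least one non-zero cascaded gap. The smallest is $\Delta_{\min}$, and we put $\mu=\Delta_{\min}/\Lambda$.

## 4 Shortfalls

A change of variables lets us treat both signs of $\beta$ together. Let $D_h=e^{\beta(H-h+1)}-1$. The *shortfall* of a value $v\in[0,H-h+1]$ at step $h$ is
$$\frac{e^{\beta(H-h+1)}-e^{\beta v}}{D_h}\in[0,1].$$
It is decreasing in $v$. Let $X_h^\pi(s)$ and $X_h^\pi(s,a)$ be the shortfalls of $V_h^\pi(s)$ and $Q_h^\pi(s,a)$, with $X^\pi_{H+1}=0$. Define
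$$g_h(s,a)=X_h^*(s,a)-X_h^*(s),\qquad \ell_h(s,a)=\frac{e^{\beta(H-h)}(e^\beta-e^{\beta r_h(s,a)})}{D_h},\qquad \gamma_h(s,a)=\frac{e^{\beta r_h(s,a)}D_{h+1}}{D_h}.$$
We drop arguments when they are clear. Note that $\ell,\gamma\ge0$, $\ell+\gamma\le1$ and $\gamma_H=0$. Reward $1$ gives $\ell=0$, and reward $0$ gives $\ell+\gamma=1$.

**Fact 1.** *We have $X_h^\pi(s,a)=\ell_h+\gamma_h\mathbb E_{s'}X_{h+1}^\pi(s')$. Every non-zero $g_h(s,a)$ lies in $[\mu,1]$, and*
$$(V_1^*-V_1^\pi)(s_1)\le\Lambda\,(X_1^\pi-X_1^*)(s_1)=\Lambda\,\mathbb E_\pi\sum_h\gamma_1\cdots\gamma_{h-1}\,g_h(s_h,a_h).\tag{3}$$

*Proof.* The first identity is (2) in the new variables. Since $\gamma_1\cdots\gamma_{h-1}=e^{\beta R(\tau)}D_h/D_1$ and $\psi_\beta D_1=\Lambda$, we have $\Delta_h(s,a;\tau)=\Lambda\gamma_1\cdots\gamma_{h-1}g_h(s,a)$. This gives the second claim.

The map $x\mapsto\beta^{-1}\log(e^{\beta H}-D_1x)$ is $\Lambda$-Lipschitz on $[0,1]$, which gives the inequality in (3). The equality follows by iterating $X_h^\pi-X_h^*=g_h+\gamma_h\mathbb E_{s'}(X_{h+1}^\pi-X_{h+1}^*)$. ∎

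## 5 Algorithms

RSQ2 stores $G_h(s,a)=e^{\beta Q_h(s,a)}$, acts greedily with respect to $Q_h$, and sets $V_h(s)=\max_aQ_h(s,a)$. Let
$$\alpha_t=\frac{H+1}{H+t},\qquad b_t=\sqrt{\frac{H\kappa}{t}}.$$
At the $t$-th visit to $(h,s,a)$, with next state $s'$, it computes
$$(1-\alpha_t)G_h(s,a)+\alpha_te^{\beta[r_h(s,a)+V_{h+1}(s')]}+\alpha_tD_hb_t .$$
The new $G_h(s,a)$ is the minimum of this number and $e^{\beta(H-h+1)}$ if $\beta>0$, and their maximum if $\beta<0$.

Call the shortfall $X_h(s,a)$ of $Q_h(s,a)$ the *index* of the action, and let $X_h(s)=\min_aX_h(s,a)$. For both signs of $\beta$, the algorithm plays an action of smallest index and updates
$$X_h(s,a)\leftarrow\Big[(1-\alpha_t)X_h(s,a)+\alpha_t\big(\ell_h+\gamma_hX_{h+1}(s')-b_t\big)\Big]_+ .\tag{4}$$
We call $\ell_h+\gamma_hX_{h+1}(s')-b_t$ the *input* of the update. We write $X_h^k$ for the indices at the start of episode $k$. Ties are resolved at that time, by any rule that uses past data and independent randomness, unless a rule is specified.

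All indices start at $0$, that is, $Q_h=H-h+1$. For $\beta<0$, Fei et al. (2021) and Fei and Xu (2022) print $Q_h=0$ instead. With that choice the first action tried at a state would be kept forever. We regard this as a misprint and do not exploit it.

We also consider two variants.

- A *general schedule* replaces $b_t$ in (4) by deterministic numbers $b_{h,t}\ge0$ that are non-increasing in $t$ and may depend on $K$. RSQ (Fei et al., 2020) is of this form, with $b_{h,t}\asymp_*b_t$.
- *RSQ2 with deferred truncation* stores the running average in (4) without the positive part, and uses the positive part of the stored number as the index. This matches the informal description in Fei et al. (2021) of $G_h$ as a projected moving average, but not the pseudocode in either paper.

The following fact shows how (4) differs from a plain average. Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. These weights sum to $1$ over $i\le t$.

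**Fact 2.** *Let $x_0=0$ and $x_t=[(1-\alpha_t)x_{t-1}+\alpha_tz_t]_+$. Then*
$$x_t=\max_{0\le j\le t}\sum_{i=j+1}^t\alpha_t^iz_i,\qquad\text{so}\qquad\sum_{i\le t}\alpha_t^iz_i\le x_t\le\max_{i\le t}[z_i]_+ .$$
*If $(z_t)$ is non-decreasing, so is $(x_t)$.*

*Proof.* The formula follows by induction on $t$. For the last claim, either $x_{t-1}=0$ or $0<x_{t-1}\le z_{t-1}\le z_t$. In both cases $x_t\ge x_{t-1}$. ∎

Thus the index is the most pessimistic of all suffix sums, including very short ones that the bonus does not protect.

## 6 Main Results

We first state the guarantees that RSQ2 does satisfy. We then show that their additional terms are necessary.

### 6.1 Regret Upper Bounds

**Theorem 1.** *Let $c\ge4$. Put $\Lambda'=\Lambda$ if $\beta<0$ and $\Lambda'=H$ if $\beta>0$. On every MDP, RSQ2 satisfies*
$$\mathbb E\mathcal R(K)\lesssim\frac{\Lambda^2H^3SA}{\Delta_{\min}}\Big(\kappa+\frac K{\kappa^2}\Big),\tag{5}$$
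$$\mathbb E\mathcal R(K)\lesssim H^2\sqrt{SA}\,\Big(\Lambda\sqrt{\kappa K}+\frac{\Lambda'K}{\kappa}\Big).\tag{6}$$
*Moreover,*
$$\mathcal R(K)\lesssim\frac{\Lambda^2H^3SA\,\kappa}{\Delta_{\min}}\tag{7}$$
*with probability at least $1-\frac{\delta}{HK}-5H^2SA\,\kappa\exp\big(-\frac\kappa2\varphi(\frac{\mu}{2H})\big)$. With deferred truncation, (7) holds with probability at least $1-\frac\delta{HK}$, and hence in expectation.*

The proof is in Appendix B.

### 6.2 Regret Lower Bounds

Let $H\ge4$ and $S,A\ge2$. Fix an integer $1\le n\le H/2-1$ and a number $0<\rho\le\min\{1,1/|\beta|\}$, and put
$$m=H-n,\qquad p=\frac{1-e^{-\beta\rho}}{2(1-e^{-\beta n})}.\tag{8}$$
The MDP $M_{n,\rho}$ has two states $s_+$ and $s_-$. Any further states are unreachable copies of $s_-$.

- At step $1$ the reward is $0$, and a fair coin chooses the next state from $\{s_+,s_-\}$.
- State $s_-$ pays $1$ at steps $2,\dots,n+2$ and $0$ at all other steps.
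- State $s_+$ pays $0$ before step $m$ and $1$ after step $m$.
- At step $m$ in state $s_+$, one action is *risky*. It pays $1$ and, with probability $p$, causes an *accident* that moves the agent to $s_-$. All other actions are *safe* and pay $1-\rho$.

The state never changes otherwise. The risky action is the optimal one.

**Theorem 2.** *The MDP $M_{n,\rho}$ has $\Delta_{\min}\ge\rho/2$. There is a universal constant $C_0$ such that the following hold for RSQ2 with any $c>0$, where $B=C_0An^3e^{3|\beta|}(1+\kappa)$.*

*(a) If $p\le1/B$ and $K\ge H/p$, then $\mathcal R(K)\ge\rho K/14$ with probability at least $1-e^{-H/30}$.*

*(b) If $p\le1/24$ and $K\ge HB$, then $\mathcal R(K)\ge\rho K/14$ with probability at least $\frac12p^{1+Bp}$.*

For $\beta<0$, the probability $p$ is exponentially small in $n$ even when $\rho$ is a constant. This gives the example in the abstract.

**Corollary 3.** *Let $\beta=-1$ and $H\ge4$. There is an MDP with $S=A=2$, rewards in $\{0,1\}$ and $\Delta_{\min}\ge1/2$ on which*
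$$\mathbb P\big(\mathcal R(K)\ge K/14\big)\ge1-e^{-H/30}$$
*whenever $K\ge He^{H/2}$ and $1+\kappa\le e^{H/2}/(C_1H^3)$. Here $C_1$ is a universal constant.*

*Proof.* Apply Theorem 2(a) with $\rho=1$ and $n=\lfloor H/2\rfloor-1$, for which $e^{H/2}\lesssim1/p\le e^{H/2}$. ∎

For fixed $c$ and $\delta$, the corollary applies until $\log K$ is of order $e^{H/2}/H^3$. At $K=\lceil e^{3H}\rceil$, the right-hand side of (1) is $O(H^5e^{2H})=o(K)$ as $H\to\infty$. Hence (1) fails for every choice of universal constants. The step of its proof that breaks is the optimism lemma, which Fei and Xu (2022) take from Fei et al. (2021).

The next theorem shows that Theorem 1 has the right dependence on $K$, on the bonus and on the gap.

**Theorem 4.** *Fix $H\ge4$, $S,A\ge2$ and $\beta\neq0$, and let $c\ge4$. There are constants $C_*,\Delta_*>0$, depending only on $(H,S,A,\beta)$, for which the following hold.*

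*(a) If $K\ge C_*\kappa$, then, with suprema over MDPs,*
$$\sup_M\mathbb E\mathcal R(K)\asymp_*\sqrt{\kappa K}+\frac K\kappa,\qquad\sup_M\Delta_{\min}\,\mathbb E\mathcal R(K)\asymp_*\kappa+\frac K{\kappa^2}.$$

*(b) Keep $c$ fixed and let $\delta=1/K$. For $0<\Delta\le\Delta_*$, the exponent*
$$\chi(\Delta)=\sup_{M:\,\Delta_{\min}\ge\Delta}\ \limsup_{K\to\infty}\frac{\log(1+\mathbb E\mathcal R(K))}{\log K}$$
*satisfies $1-\chi(\Delta)\asymp_*\min\{1,c^2\Delta\log(1/\Delta)\}$.*

With the prescribed bonus, $\kappa$ is of order $\log K$, so the two rates in (a) are $K/\log K$ and $K/\log^2K$. If $c$ may grow with $K$, the best choice is $\kappa\asymp K^{1/3}$, and the rates become $K^{2/3}$ and $K^{1/3}$. Other schedules cannot improve the second rate.

**Theorem 5.** *Fix $H\ge4$, $S,A\ge2$ and $\beta\ne0$, and break ties in favor of the lowest-numbered action. For all large $K$ and every general schedule,*
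$$\sup_M\Delta_{\min}\,\mathbb E\mathcal R(K)\gtrsim_*K^{1/3}.$$

Finally, the asymmetry in (6) is real.

**Theorem 6.** *Let $-1\le\beta<0$, $H,S\ge2$, $A\ge3$ and $c\ge4$, and break ties in favor of the lowest-numbered action. There is a universal constant $C_2$ such that, if $K\ge C_2(AH^4\kappa+\Lambda)$, RSQ2 satisfies*
$$\sup_M\mathbb E\mathcal R(K)\gtrsim\frac{K}{A^2H^5}\min\Big\{1,\frac\Lambda\kappa\Big\}.$$

Fix $S,A,c,\delta$. For $\beta=-1$, the worst-case regret per episode is still of order at least $H^{-5}$ when $\log K$ is of order $e^H$. For $\beta=1$, the bound (6) falls below that level once $\log K$ is polynomial in $H$. Theorems 2, 4, 5 and 6 are proved in Appendix C.

**Comparison with gap-independent bounds.** Theorem 2 of Fei et al. (2021) and Theorem 2 of Fei et al. (2020) state $\widetilde O(\sqrt K)$ regret for RSQ2 and RSQ, with probability $1-\delta$, when $K$ is large. Lemma 9 below, with $n=1$, $t_0$ of order $\log K$, $T=T_0$ and $p=H/(24T_0)$, applies to both algorithms. For every large $K$ it gives an MDP with regret $\Omega(K/\log K)$ with constant probability. So both statements fail for any threshold on $K$ that depends only on $(H,S,A,\beta,\delta)$. The algorithm RSVI2 recomputes its estimates from the data in each episode and is not subject to lock-in.

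### 6.3 Proof Framework

The upper bounds rest on two lemmas. The first replaces optimism.

**Lemma 7.** *Let $c\ge4$ and $0<\varepsilon\le1$. With probability at least $1-e^{-\kappa/10}-5H^2SA\,\kappa\,e^{-\kappa\varphi(\varepsilon)/2}$, RSQ2 satisfies*
$$X_h^k(s)\le X_h^*(s)+H\varepsilon\,(1-X_h^*(s))\qquad\text{for all }k,h,s.$$

The second bounds the cost of those mistakes whose gap exceeds the loss of optimism.

**Lemma 8.** *Let $c\ge4$ and $\eta>0$. Fix a set $\mathcal I$ of triples $(h,s,a)$ with $g_h(s,a)\ge\eta$, and let*
$$J_k=\mathbb E_{\pi^k}\sum_hg_h(s_h,a_h)\,\mathbb 1\{(h,s_h,a_h)\in\mathcal I\}.$$
*For RSQ2, with or without deferred truncation, the following holds with probability at least $1-e^{-\kappa/2}$. If $X_h^k(s)\le X_h^*(s)+g_h(s,a)/2$ for all $k$ and all $(h,s,a)\in\mathcal I$, then $\sum_kJ_k\lesssim H^3SA\kappa/\eta$.*

The main tool for the lower bounds is stated for a general schedule. Given $n$, let $\theta=e^{-|\beta|}/(12n)$. Let $t_0$ be a positive integer with $b_{h,t_0}\le\theta$ for all $h\ge H-n$, and put
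$$N_0=\lceil At_0/\theta\rceil,\qquad T_0=\max\{H,4N_0\}\ge96.\tag{9}$$

**Lemma 9.** *Consider $M_{n,\rho}$ with $p\le1/24$. Let $T\ge T_0$ be an integer and let $K\ge16T$. Let $q$ be the probability that $T$ independent Bernoulli$(p)$ trials contain $\lceil24pT/H\rceil$ consecutive successes. Then*
$$\mathbb P\big(\mathcal R(K)\ge\rho K/14\big)\ge(1-2e^{-T/8})\,q.$$

## 7 Conclusion

The logarithmic regret bound stated for RSQ2 does not hold, and we have identified the rates that replace it. They are nearly linear in $K$, remain polynomial after retuning the bonus, and are exponentially worse for risk-averse agents. Cascaded gaps still give a logarithmic guarantee once the truncation is deferred. We have not optimized the polynomial factors in $H$, $S$ and $A$.

## Appendix A: Additional Definitions

For each triple $(h,s,a)$, draw in advance an independent *tape* of next states $s'_1,s'_2,\dots$, i.i.d. from $\mathcal P_h(\cdot|s,a)$. The $t$-th visit to the triple uses $s'_t$. The variables
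$$Y_t=\ell_h+\gamma_hX_{h+1}^*(s'_t)$$
are i.i.d. in $[0,1]$ with mean $X_h^*(s,a)$. Define
$$Z_0=0,\qquad Z_t=\big[(1-\alpha_t)Z_{t-1}+\alpha_t(Y_t-b_t)\big]_+ .\tag{10}$$
This is what the index would be if the values at step $h+1$ were known.

Let $\mathcal H$ be the event that $|\sum_i\alpha_t^iY_i-X_h^*(s,a)|\le b_t$ for all triples and all $1\le t\le K$. Lemma 11 gives $\sum_i(\alpha_t^i)^2\le2H/t$. Hence $\mathbb P(\mathcal H^c)\le2HSAKe^{-\kappa}$ by Hoeffding's inequality.

When $c\ge4$ we use throughout that $2HSAK/\delta\le e^{\kappa/16}$, and in particular $\kappa>11$.

## Appendix B: Proofs of Upper Bounds

### B.1 Proof of Theorem 1

Let $\eta\ge2H\varepsilon$, and let $\mathcal I$ consist of all triples with $g\ge\eta$. On the event of Lemma 7, the hypothesis of Lemma 8 holds. Triples outside $\mathcal I$ have $g<\eta$, and they have $g=0$ if $\eta\le\mu$. So on the events of both lemmas, (3) gives
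$$\mathcal R(K)\lesssim\Lambda\Big(\frac{H^3SA\kappa}{\eta}+HK\eta\,\mathbb 1\{\eta>\mu\}\Big).\tag{11}$$

**High-probability bound.** Take $\varepsilon=\mu/(2H)$ and $\eta=\mu$. Then (11) is (7), and $e^{-\kappa/2}+e^{-\kappa/10}\le\delta/(HK)$.

With deferred truncation, we claim that $X_h^k\le X_h^*$ on $\mathcal H$. If this holds at step $h+1$, the stored average at step $h$ after $t\ge1$ visits is at most $\sum_i\alpha_t^iY_i-b_t\le X_h^*(s,a)$. Its positive part satisfies the same bound, so the claim follows by backward induction. The event in the proof of Lemma 8 is contained in $\mathcal H$, so (7) holds on that event alone.

**Expected regret.** Take $\varepsilon=6/\kappa$, so that $e^{-\kappa\varphi(\varepsilon)/2}=(1+\kappa/6)^{-3}$. The two lemmas then fail with probability $\lesssim H^2SA/\kappa^2$. Their failure adds to the expected regret at most a constant times
$$HK\min\{1,H^2SA/\kappa^2\}\le\min\big\{H^3SAK/\kappa^2,\ H^2\sqrt{SA}\,K/\kappa\big\}.$$

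For (5), use (11) with $\eta=\max\{\mu,2H\varepsilon\}$, and note that $\eta\mathbb 1\{\eta>\mu\}\le(2H\varepsilon)^2/\mu$.

Next, let $\eta_0=H\sqrt{SA\kappa/K}$ and $\eta=\max\{\eta_0,2H\varepsilon\}$. Then (11) gives (6) with $\Lambda$ in place of $\Lambda'$. This settles $\beta<0$. It also settles $0<\beta\le1/H$, where $\Lambda\le2H$.

**The case $\beta>1/H$.** We may assume $2H^2\varepsilon\le1/2$, since otherwise (6) follows from $\mathcal R(K)\le HK$. Write $W=1-X$. Apply Lemma 8 with $\eta_0$ and
$$\mathcal I=\{(h,s,a):g_h(s,a)\ge\max\{\eta_0,\,2H\varepsilon W_h^*(s)\}\}.$$
Its hypothesis again follows from Lemma 7.

Since $W_h^*(s)\ge\gamma_h(s,a)\mathbb E_{s'}W_{h+1}^*(s')$ for every $a$, we have $\mathbb E_\pi[\gamma_1\cdots\gamma_{h-1}W_h^*(s_h)]\le W_1^*(s_1)$. The equality in (3) therefore gives, at $s_1$,
$$W_1^*-W_1^{\pi^k}\le J_k+H\eta_0+2H^2\varepsilon W_1^* .$$
Using $e^{\beta V_1}=1+D_1W_1\ge1$, we obtain
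$$(1-2H^2\varepsilon)\,e^{\beta V_1^*}\le e^{\beta V_1^{\pi^k}}\big(1+D_1(J_k+H\eta_0)\big).$$
Taking logarithms yields $V_1^*-V_1^{\pi^k}\le\Lambda(J_k+H\eta_0)+4H^2\varepsilon/\beta$. Summing over $k$ and using $1/\beta<H$ proves (6). ∎

### B.2 Proof of Lemma 7

Apply Lemma 12 to every triple with $y=\max\{X_h^*(s,a),\varepsilon\}$. We have $\varphi(y)\ge\varphi(\varepsilon)$ and $HSAKe^{-\kappa/6}\le e^{-\kappa/10}$. So with the stated probability, for all triples and all $t\le K$,
$$1-Z_t\ge1-y\ge(1-\varepsilon)\,W_h^*(s,a),$$
where again $W=1-X$.

In terms of $W$, the update (4) starts from $1$ and reads
$$W_h(s,a)\leftarrow\min\big\{1,\ (1-\alpha_t)W_h(s,a)+\alpha_t\big(1-\ell_h-\gamma_h+\gamma_hW_{h+1}(s')+b_t\big)\big\}.$$
The sequence $1-Z_t$ obeys the same recursion with $W_{h+1}^*$ in place of $W_{h+1}$.

Suppose that $W_{h+1}^k\ge\vartheta W_{h+1}^*$ for all $k$ and some $\vartheta\in[0,1]$. Since $1-\ell_h-\gamma_h$ and $b_t$ are non-negative, induction on $t$ shows that $W_h(s,a)\ge\vartheta(1-Z_t)$ after $t$ visits. Maximizing over $a$ gives $W_h^k(s)\ge\vartheta(1-\varepsilon)W_h^*(s)$.

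At $h=H$ we may take $\vartheta=1$, because $\gamma_H=0$. Hence $W_h^k\ge(1-\varepsilon)^HW_h^*\ge(1-H\varepsilon)W_h^*$ for all $h$. ∎

### B.3 Proof of Lemma 8

We may assume $\eta\le1$, since otherwise $\mathcal I$ is empty. Work on $\mathcal H$, and let
$$\phi_h^k=(X_h^*-X_h^k)(s_h^k,a_h^k),\qquad g_h^k=g_h(s_h^k,a_h^k).$$
Because actions are greedy, $(X_h^*-X_h^k)(s_h^k)=\phi_h^k-g_h^k$. The hypothesis thus gives $\phi_h^k\ge g_h^k/2$ at every visit to $\mathcal I$.

Suppose that $(h,s_h^k,a_h^k)$ was visited in the earlier episodes $k_1,\dots,k_t$. The index is at least the weighted average of its inputs, by Fact 2 or by the definition of deferred truncation. On $\mathcal H$ the noise contributes at most $b_t$, and by Lemma 11 the bonuses contribute at most $2b_t$. Hence
$$\phi_h^k\le5\sqrt{\frac{H\kappa}{t+1}}+\gamma_h\sum_{i\le t}\alpha_t^i\big(\phi_{h+1}^{k_i}-g_{h+1}^{k_i}\big).\tag{12}$$
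This also holds for $t=0$, since $\phi_h^k\le1$.

We define weights by forward recursion, starting from $v_1^k=0$. Given $v_h$, let
$$w_h^k=\max\big\{v_h^k,\ \mathbb 1\{(h,s_h^k,a_h^k)\in\mathcal I\}\big\},\qquad u_h^k=w_h^k-v_h^k .$$
Multiply (12) by $w_h^k$ and sum over $k$. Let $v_{h+1}^j$ be the resulting coefficient of $\phi_{h+1}^j-g_{h+1}^j$. Then $v_{H+1}=0$, and Lemma 11 gives
$$\|v_{h+1}\|_1\le\|w_h\|_1,\qquad\|v_{h+1}\|_\infty\le(1+1/H)\|w_h\|_\infty .$$

Put $\Gamma=\sum_{h,k}w_h^kg_h^k$. As $u$ is supported on visits to $\mathcal I$, we obtain
$$\|w_h\|_\infty\le e,\qquad\|w_h\|_1\le\sum_{h',k}u_{h'}^k\le\Gamma/\eta .$$
Let $\mathcal B$ be the $w$-weighted sum, over all $h$ and $k$, of the first term on the right of (12). Summing over $h$ and cancelling $\sum v\phi$ gives $\sum u\phi+\sum vg\le\mathcal B$. Since $\phi\ge g/2$ wherever $u>0$, it follows that $\Gamma\le2\mathcal B$.

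If successive visits to one triple have weights $\omega_1,\omega_2,\dots\in[0,e]$, then $j\ge(\omega_1+\dots+\omega_j)/e$. Hence $\sum_j\omega_j/\sqrt j\le2\sqrt{e\sum_j\omega_j}$. The Cauchy–Schwarz inequality over $(s,a)$ now gives
$$\mathcal B\le10H\sqrt{eH\kappa SA\,\Gamma/\eta}.$$
Therefore $\Gamma\le400eH^3SA\kappa/\eta$.

Finally, let $F_k\in[0,H]$ be the sum of $g_h^k$ over the visits to $\mathcal I$ in episode $k$. Then $\sum_kF_k\le\Gamma$, and $J_k$ is the conditional mean of $F_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_k\big(J_k/(2H)-F_k/H\big)$ has mean at most $1$. So $\sum_kJ_k\le2\sum_kF_k+2H\kappa$ except with probability $e^{-\kappa}$. The total failure probability is at most $(2HSAK+1)e^{-\kappa}\le e^{-\kappa/2}$. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Lemma 9

**Values and gaps.** By (8), the values $e^{\beta Q_m^*(s_+,\cdot)}$ of the risky action and of a safe action are
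$$e^{\beta(n+1)}\frac{1+e^{-\beta\rho}}2\qquad\text{and}\qquad e^{\beta(n+1)}e^{-\beta\rho}.$$
An episode whose coin selects $s_-$ earns $n+1$. So a policy that prescribes a safe action has regret $f(\beta\rho)/\beta$, where
$$f(z)=\log\frac{3+e^{-z}}{2+2e^{-z}},\qquad f(0)=0,\qquad f'(z)=\frac2{e^{-z}+4+3e^z}\ge\frac17\quad(|z|\le1).$$
This regret is at least $\rho/7$.

The only non-zero cascaded gaps equal $\psi_\beta e^{\beta(R(\tau)+n+1)}(1-e^{-\beta\rho})/2$, with $0\le R(\tau)\le H-n-1$. For either sign of $\beta$, they are at least $(e^{|\beta|\rho}-1)/(2|\beta|)\ge\rho/2$.

**Indices of the safe actions.** The risky action has $\ell=0$ and
$$\gamma=\frac{e^\beta(e^{\beta n}-1)}{e^{\beta(n+1)}-1}\ge\frac{e^{-|\beta|}}2\ge6\theta .\tag{13}$$
The first inequality uses concavity of $x\mapsto1-e^{-|\beta|x}$. By (8), a safe action has $\ell=2\gamma p$. After step $m$, the state $s_+$ is absorbing with reward $1$, so its indices there remain $0$. By Fact 2, the index of a safe action never exceeds $2\gamma p$.

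Consequently, if the risky index ever exceeds $2\gamma p$, the risky action is never prescribed or updated again.

**Lock-in.** Put $j=\lceil24pT/H\rceil\le T$. With probability $q$, entries $T+1,\dots,2T$ of the risky action's tape contain $j$ consecutive accidents. Condition on any such tape.

By Hoeffding's inequality, except with probability $e^{-T/8}$, at least $T/4\ge N_0$ of the first $T$ coins select $s_-$. Lemma 10 below then gives $X_{m+1}^k(s_-)\ge1/2$ for all $k>T$.

Consider the $t$-th play of the risky action, with $T<t\le2T$. It occurs after episode $T$, its bonus is at most $\theta$, and $\alpha_t\ge H/(3T)$. If it causes an accident, its input is at least $\gamma/2-\theta\ge\gamma/3$. The index is non-negative before the run of accidents. If the whole run is played, the index is afterwards at least
$$\frac\gamma3\big(1-e^{-jH/(3T)}\big)\ge\frac\gamma3\big(1-e^{-8p}\big)\ge\frac\gamma3(8p-32p^2)>2\gamma p .$$
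So the risky action is played at most $2T$ times.

The coins of the episodes in which $\pi^k$ prescribes the risky action are i.i.d. and fair, and each outcome $s_+$ produces a play. The probability that at most $2T$ of $8T$ such coins select $s_+$ is at most $e^{-T}$. Thus, with conditional probability at least $1-2e^{-T/8}$, fewer than $8T$ episodes prescribe the risky action. The regret is then at least $(K-8T)\rho/7\ge\rho K/14$. ∎

**Lemma 10.** *Let $m=H-n\ge1$. Suppose that at steps $m+1,\dots,H$ the state $s_-$ is absorbing with reward $0$, and that no transition at these steps enters it from another state. Under a general schedule, $X_{m+1}^k(s_-)$ is non-decreasing in $k$. It is at least $1/2$ from the start of the $N_0$-th episode that visits $s_-$ at step $m+1$.*

*Proof.* Monotonicity follows from Fact 2 by backward induction on $h$, because the bonuses are non-increasing.

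An index stays at $0$ as long as $b_{h,t}\ge1$. We may therefore replace $b_{h,t}$ by $\min\{1,b_{h,t}\}$ without changing the algorithm.

Number the episodes that visit $s_-$ at step $m+1$. Let $d_h^j=1-X_h(s_-)$ at the start of the $j$-th of them, and let $d_{H+1}^j=0$. Suppose the action played there at step $h$ was played before in episodes $j_1,\dots,j_t$. Since $\ell+\gamma=1$, Fact 2 gives
$$d_h^j\le\mathbb 1\{t=0\}+\sum_{i\le t}\alpha_t^i\big(b_{h,i}+d_{h+1}^{j_i}\big).$$
Each action has at most $t_0-1$ bonuses above $\theta$. Summing over $j\le N_0$ and using Lemma 11,
$$\sum_jd_h^j\le\Big(1+\frac1H\Big)\Big(At_0+N_0\theta+\sum_jd_{h+1}^j\Big).$$
Iterating over the $n$ steps and using monotonicity,
$$N_0\,d_{m+1}^{N_0}\le en(At_0+N_0\theta)\le2en\theta N_0\le N_0/2 .\qquad∎$$

### C.2 Proof of Theorem 2

The bound on $\Delta_{\min}$ was shown at the start of Appendix C.1, where no restriction on $p$ was used. For RSQ2 we can take $t_0=\lceil H(1+\kappa)/\theta^2\rceil$. Then $H\le T_0\le HB/24$ if $C_0$ is large enough.

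For (a), note that $p\le1/B\le1/24$, and take $T=\lfloor H/(24p)\rfloor\ge T_0$. Then $16T\le K$, and one accident suffices in Lemma 9. Since $T\ge96$, we have $pT\ge H/25$. Using also $T\ge H$, the failure probability is at most
$$e^{-pT}+2e^{-T/8}\le1.001\,e^{-H/25}\le e^{-H/30}.$$

For (b), take $T=T_0$. The required run has length at most $\min\{T,1+Bp\}$, so $q\ge p^{1+Bp}$. ∎

### C.3 Proof of Theorem 4

**Part (a).** The upper bounds are (5) and (6).

Take $n=1$, and choose $\rho$ so that $p=1/B$. This $\rho$ is admissible, and $\rho\asymp_*1/\kappa$. Theorem 2(a) gives $\mathbb E\mathcal R(K)\gtrsim_*K/\kappa$ and $\Delta_{\min}\mathbb E\mathcal R(K)\gtrsim_*K/\kappa^2$.

For the other two terms, let $g=\sqrt{5H\kappa/K}$, which is at most $1/2$ if $C_*\ge20H$. Let the state never change. Let all rewards be $0$, except that one action at step $H$ has the reward for which $\ell=1-g$. Both $\Delta_{\min}$ and the regret of a mistake are $\asymp_*g$.

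Suppose there are at most $H\kappa/(4g^2)=K/20$ mistakes. Then every bonus of a sub-optimal action at step $H$ is at least $2g$, so its index is at most $1-2g$. After $N\ge1$ plays, the optimal action has index at least $1-g-2b_N$. It can therefore be played again only if $N\le4H\kappa/g^2=4K/5$. The number of episodes is then at most $K/20+4K/5+1<K$, a contradiction. Hence
$$\mathcal R(K)\gtrsim_*gK\asymp_*\sqrt{\kappa K},\qquad\Delta_{\min}\mathcal R(K)\gtrsim_*\kappa .$$

**Part (b).** Here $\kappa=(2+o(1))c^2\log K$. The probability bound for (7) gives
$$\chi(\Delta)\le\max\Big\{0,\ 1-c^2\varphi\Big(\frac\Delta{2H\Lambda}\Big)\Big\}.$$
For the converse, use the fixed MDP $M_{1,2\Delta}$, which has $\Delta_{\min}\ge\Delta$ and $p\asymp_*\Delta$. Theorem 2(b) gives $\mathbb E\mathcal R(K)\ge\Delta Kp^{1+Bp}/14$ for large $K$. Hence $1-\chi(\Delta)\lesssim_*c^2\Delta\log(1/\Delta)$. Since also $\chi(\Delta)\ge0$, the two bounds match. ∎

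### C.4 Proof of Theorem 5

Let $n=1$, $\theta=e^{-|\beta|}/12$ and $t_0=\lceil K^{1/3}\rceil$.

Suppose first that $b_{h,t_0}\le\theta$ for both $h=H-1$ and $h=H$. Then $T_0\asymp_*K^{1/3}$. Apply Lemma 9 with $T=T_0$ and $p=H/(24T_0)$, so that $\rho\asymp_*K^{-1/3}$ and $q\ge1-e^{-H/24}$. This gives
$$\Delta_{\min}\,\mathbb E\mathcal R(K)\gtrsim\rho^2K\asymp_*K^{1/3}.$$

Otherwise, one of these two steps $h$ has $b_{h,t}>\theta$ for all $t\le t_0$. Let the state never change. Let all rewards be $1$, except that action $1$ at step $h$ has the reward for which $\ell=\theta$. Such a reward exists, since reward $0$ gives $\ell\ge e^\beta/(1+e^\beta)>\theta$.

The index of action $1$ stays at $0$ during its first $t_0$ plays, so it is chosen in each of the first $t_0$ episodes. Both $\Delta_{\min}$ and the regret of such an episode are $\asymp_*1$. ∎

### C.5 Proof of Theorem 6

We move the decision to the first step, so that $m=1$ and $n=H-1$. The episode starts in $s_+$ and there is no coin. The actions at step $1$ are as follows.

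- Action $1$ pays $1$ and moves to $s_-$ with certainty.
- Action $2$ is risky, with $p$ and $\rho$ related by (8).
- The remaining actions are safe.

From step $2$ on, both states are absorbing, $s_+$ pays $1$, and $s_-$ pays $0$. As before, (13) holds and the safe indices never exceed $2\gamma p\le2p$.

Take $t_0=\lceil H\kappa/\theta^2\rceil$ in (9), and let $\omega=b_{T_0}\le\theta$. Then
$$T_0\asymp AH^4\kappa,\qquad(H\omega)^2\asymp\frac1{AH},\qquad H\omega\le1 .$$
Set
$$T=\max\{4T_0,\lceil\Lambda\rceil\},\qquad p=\frac{H\omega}{13T}.$$
Equation (8) reads $e^{|\beta|\rho}-1=2p(e^{|\beta|n}-1)$. Since $2p\Lambda\le1$ and $|\beta|\le1$, its solution satisfies $\rho\le1$ and $\rho\asymp p\Lambda$. A safe action has regret
$$\frac1{|\beta|}\log\frac{2e^{|\beta|\rho}}{1+e^{|\beta|\rho}}\ge\frac\rho4,$$
and action $1$ is no better.

By the tie-breaking rule, action $1$ is played until its index becomes positive. By Lemma 10 and (13), this happens at some play $t^*\le N_0$. The input of that play is positive, so $\gamma X_2(s_-)>b_{t^*}\ge\omega$. By monotonicity, $\gamma X_2(s_-)\ge\omega$ at every play of the risky action.

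Now suppose that an accident occurs at the $t$-th risky play, with $T<t\le2T$. As $b_t\le\omega/2$, the risky index becomes at least
$$\frac{\alpha_t\omega}2\ge\frac{H\omega}{6T}>2p,$$
and the action is abandoned. The tape contains such an accident with probability at least $1-e^{-pT}\gtrsim H\omega$. In that case the regret is at least $(K-2T)\rho/4$. If $C_2$ is large enough, then $K\ge4T$, and
$$\mathbb E\mathcal R(K)\gtrsim H\omega\cdot Kp\Lambda\asymp\frac{K\Lambda}{AHT}\gtrsim\frac K{A^2H^5}\min\Big\{1,\frac\Lambda\kappa\Big\}.\qquad∎$$

## Appendix D: Auxiliary Lemmas

**Lemma 11.** *For $1\le i\le t$,*
$$\sum_{j\le t}\alpha_t^j=1,\qquad\sum_{j\le t}\frac{\alpha_t^j}{\sqrt j}\le\frac2{\sqrt t},\qquad\sum_{t'\ge i}\alpha_{t'}^i=1+\frac1H,\qquad\alpha_t^i\le\alpha_t\le\frac{2H}t .$$

*Proof.* The first identity holds because $\alpha_1=1$. The next two statements are from Jin et al. (2018, Lemma 4.1). The last follows from $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i\ge1$ and the definition of $\alpha_t$. ∎

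**Lemma 12.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $x$. Let $Z_t$ be given by (10), with $\kappa\ge1$. For every $y>0$ with $y\ge x$,*
$$\mathbb P\Big(\max_{t\le K}Z_t>y\Big)\le Ke^{-\kappa/6}+5H\kappa\,e^{-\kappa\varphi(y)/2}.$$

*Proof.* Put $z=\kappa\varphi(y)/2$. We may assume $y<1$ and $z\ge1$, as the claim is trivial otherwise. For $t\le H\kappa$, all bonuses so far are at least $1$, so $Z_t=0$.

Fix $t>H\kappa$. Let $b=b_t<1$, $\nu=\log(1+b/y)$ and $a_i=\alpha_t^i/\alpha_t\in[0,1]$. By convexity,
$$\mathbb Ee^{\nu a_iY_i}\le1+a_ix(e^\nu-1)\le e^{a_ib}.$$
Therefore $L_j=\exp\sum_{i=j+1}^ta_i(\nu Y_i-b)$ is a non-negative supermartingale as $j$ decreases from $t$ to $0$, with $L_t=1$.

Suppose $Z_t>y$. By Fact 2 and $b_i\ge b$, there is a $j$ with
$$\sum_{i>j}\alpha_t^iY_i>y+\sigma b,\qquad\sigma:=\sum_{i>j}\alpha_t^i\in[0,1].$$
For this $j$,
$$\alpha_t\log L_j\ge\nu(y+\sigma b)-\sigma b\ge\min\{\nu y,\ \nu(y+b)-b\}.$$

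Concavity of the logarithm gives $\nu y\ge b\varphi(y)$. The inequality $\log(1+u)\ge2u/(2+u)$ for $u\ge0$ gives
$$\nu(y+b)-b\ge\frac{b^2}{2y+b}\ge\frac{b^2}3 .$$
Also $1/\alpha_t\ge t/(2H)=\kappa/(2b^2)$. The maximal inequality for non-negative supermartingales now yields
$$\mathbb P(Z_t>y)\le e^{-\kappa/6}+e^{-z/b_t}.$$

It remains to sum over $t$. The first term contributes at most $Ke^{-\kappa/6}$. The second contributes
$$\sum_{t>H\kappa}e^{-z\sqrt{t/(H\kappa)}}\le e^{-z}+H\kappa\int_1^\infty e^{-z\sqrt u}\,du=e^{-z}\Big(1+2H\kappa\Big(\frac1z+\frac1{z^2}\Big)\Big)\le5H\kappa\,e^{-z}.\qquad∎$$
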